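# On the Findable Error of Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features approximate the Gaussian kernel uniformly on a ball of diameter $\ell$ in $\mathbb R^d$ only once their number $D$ reaches the order of $d\log\ell$. We show that, on large domains, most of these features guard against errors that cannot be located. If learning with errors is hard for subexponential moduli, then roughly $d+\sqrt{d\log\ell}$ features are accurate on every dataset that an efficient adversary can produce, even after seeing all the frequencies. An unconditional lower bound shows that this many are needed. For diameters up to $2^{d^{0.99}}$, the largest findable error is $\sqrt{d/D}$ up to a factor $O(\sqrt{\log d})$, with no dependence on the diameter. For quantum adversaries we prove an equivalence: the exponent of $\log\ell$ is determined exactly by the worst-case approximability of a standard lattice problem.

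## 1 INTRODUCTION

Kernel methods are often scaled up by replacing a shift-invariant kernel $k$, with $k(0)=1$, by an inner product $s(x,y)=z(x)^{\mathsf T}z(y)$ in $\mathbb R^D$. Rahimi and Recht (2007) draw independent frequencies $\omega_i$ from the spectral distribution $P$ of $k$ and form either

$$
\tilde z(x)=\sqrt{\tfrac2D}\,\big(\sin\omega_i^{\mathsf T}x,\ \cos\omega_i^{\mathsf T}x\big)_{i\le D/2}
\qquad\text{or}\qquad
\breve z(x)=\sqrt{\tfrac2D}\,\big(\cos(\omega_i^{\mathsf T}x+b_i)\big)_{i\le D},
$$

where the $b_i$ are independent and uniform on $[0,2\pi]$. Our results cover both embeddings. We write

$$
s(x,y)=\frac1m\sum_{i=1}^m\Big[\cos\big(\omega_i^{\mathsf T}(x-y)\big)+\iota\cos\big(\omega_i^{\mathsf T}(x+y)+2b_i\big)\Big],\tag{1}
$$

with $(m,\iota)=(D/2,0)$ for $\tilde z$ and $(m,\iota)=(D,1)$ for $\breve z$. The error is $f:=s-k$.

Sutherland and Schneider (2015) bound $\|f\|_\infty$ for both embeddings. On a set of diameter $\ell$, error $\varepsilon$ is reached at fixed confidence with $D=O(d\varepsilon^{-2}\log(\sigma_p\ell/\varepsilon))$, where $\sigma_p^2=\mathbb E\|\omega\|^2$. Sriperumbudur and Szabó (2015) give a refined analysis. As statements about the supremum, these bounds leave little room, because $D$ must be at least of order

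$$B:=d\log_2\ell .$$

For a dataset fixed in advance, a union bound over its pairs is enough. Uniform bounds matter when the data can depend on the features, as with adversarial inputs, active learning, or optimization of a fitted model. Such data must still be computed, however. Sutherland and Schneider restricted their maximum-error experiments to $d=1$ because the supremum was already costly to estimate in the plane. We take that difficulty as our subject: how large an error can an efficient algorithm find?

For the Gaussian kernel and small constant error, the answer is as follows, up to factors $B^{o(1)}$.

| Inputs on which the approximation must hold | Features necessary and sufficient |
|---|---|
| All points of the ball (known) | $d\log\ell$ |
| All points an efficient adversary can find (this paper) | $d+\sqrt{d\log\ell}$ |

In the second row, necessity is unconditional. Sufficiency assumes the hardness of learning with errors (LWE).

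The closest earlier work is by Bogdanov et al. (2025), following Vafa and Vaikuntanathan (2025). They ask the analogous question for linear random projections of an integer grid. Their lattice-based bounds rule out finding vectors that contract by a polynomial factor. Our inputs range over a continuous domain, and we rule out even small additive errors. Goldwasser et al. (2022) use lattice assumptions to hide a backdoor in dishonestly drawn Fourier features; our frequencies are drawn honestly.

Our proofs draw on several known ideas:

- replacing uniform randomness by "lossy" LWE samples (Goldwasser et al., 2010; Alwen et al., 2013);
- trading dimension for digits (Regev, 2004; Brakerski et al., 2013; Cheon and Stehlé, 2015);
- the second sample of Vapnik and Chervonenkis (1971);
- the Diophantine approximation lattice of Lenstra et al. (1982).

The key step is to overwrite a block of digits in each frequency so that the features on a huge domain become, exactly, Fourier features on a cube of moderate dimension.

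Section 2.1 sets up the model, and Section 2.2 recalls why the uniform error is large. Section 2.3 gives the upper bound, the lower bound, and the equivalence with lattice approximation. Section 2.4 exhibits a gap on a domain of small diameter. Section 3 treats downstream methods.

## 2 APPROXIMATION ERROR

### 2.1 SETTING

Except in Section 2.4, $\mathcal X$ is the ball of diameter $\ell$ centered at $0\in\mathbb R^d$, and $\ell\ge16$ is a power of two. We consider any sequence of parameters with $B\to\infty$ and $D\le B^c$, where $c\ge1$ is fixed. The Gaussian kernel is $k(\Delta)=e^{-\|\Delta\|^2/2}$, so $\ell$ is measured in bandwidths.

An *adversary* is a randomized circuit that reads binary digits of the $\omega_i$ and $b_i$ and outputs, in binary, a finite set $Y\subset\mathcal X$. It is *efficient* if its size is polynomial in $B$. The error it finds is

$$\|f\|_Y:=\max_{x,y\in Y}|f(x,y)|.$$

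For a power of two $R$, call $P$ *$(R,\eta)$-regular* if it is within total variation $\eta$ of the law of some $(W+U)/R$. Here $W$ is a random integer vector with $\|W\|_\infty\le R^2$, and $U$ is independent of $W$ and uniform on $[0,1)^d$. A kernel is *regular* if, for some constant $\kappa$, this holds in every dimension whenever $\eta\le\frac12$ and $R\ge(d/\eta)^\kappa$. The Gaussian, Matérn, and rational quadratic kernels are regular (Appendix A.1.1).

We use two lattice problems. Let $\chi$ be the law of an $\mathcal N(0,n^2)$ variable rounded to the nearest integer.

**Assumption LWE($\theta$),** for $0<\theta<1$. *Let $q=2^{\lceil n^\theta\rceil}$ and $N=\mathrm{poly}(n)$. Draw $G\in\mathbb Z_q^{N\times n}$ and $w\in\mathbb Z_q^n$ uniformly, and draw $e\sim\chi^N$. Circuits of polynomial size distinguish $(G,\,Gw+e\bmod q)$ from uniform with advantage only $n^{-\omega(1)}$.*

This is the usual LWE assumption with subexponential modulus. Block lattice reduction attacks it in time about $2^{n^{1-\theta}}$ (Schnorr, 1987).

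For an $n$-dimensional lattice, let $\lambda_i$ be the least radius of a centered ball containing $i$ linearly independent lattice vectors. The problem SIVP($\theta$) asks, given a basis, for $n$ independent lattice vectors of length $O(2^{n^\theta})\lambda_n$. Call it *easy* if polynomial-size circuits solve every instance with probability at least $2/3$. The LLL algorithm shows that SIVP(1) is easy (Lenstra et al., 1982).

### 2.2 UNIFORM ERROR

The following standard packing argument shows that large errors exist.

**Proposition 1.** *For the Gaussian kernel and $D\le B/8$, every draw of either embedding has $\|f\|_\infty>1/4$.*

*Proof.* The ball contains at least $(\ell/4)^d\ge2^{B/2}>13^D$ points at mutual distance at least 2. Their features lie in a ball of radius $\sqrt2$ in $\mathbb R^D$. That ball holds at most $(1+8\sqrt2)^D<13^D$ points at mutual distance at least $1/4$. Some two of our points therefore satisfy $|s(x,x)-s(x,y)|\le\sqrt2/4$, while $k(x,x)-k(x,y)\ge1-e^{-2}$. These quantities differ by more than $1/2$. ∎

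### 2.3 FINDABLE ERROR

#### 2.3.1 High-Probability Upper Bound

**Proposition 2.** *Assume LWE($\theta$), and let $k$ be regular. There is a constant $C$, depending only on $c$ and $\kappa$, such that every efficient adversary satisfies, for all large $B$,*

$$
\Pr\left(\|f\|_Y\ge C\sqrt{\frac{\big(d+B^{1/(1+\theta)}\big)\log B}{D}}\right)\le B^{-c}.
$$

*In particular, the error found is below $\varepsilon$ with probability at least $1-B^{-c}$ provided that*

$$
D\ge C^2\varepsilon^{-2}\big(d+B^{1/(1+\theta)}\big)\log B.\tag{2}
$$

The proof takes about $\log_2\ell$ consecutive binary digits from each coordinate of each frequency and replaces them by LWE samples. After this change, every phase $\omega^{\mathsf T}v$ equals $2\pi\xi^{\mathsf T}\alpha(v)$ modulo $2\pi$. The vector $\xi$ has polynomially bounded entries, and $\alpha(v)$ lies in a cube of dimension $O(d+n+B/\log q)$.

A net on that cube shows that two independent sets of altered features agree on all of $\mathcal X$. With honest features, a pair with large error makes the two sets disagree. Finding such a pair therefore detects the change. Balancing $n$ against $B/\log q$ gives the exponent. The details are in Appendix A.1.

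When $\log_2\ell\le d^\theta$, the bound is $O(\sqrt{d\log d/D})$. For example, take the Gaussian kernel with $\log_2\ell\approx d^{0.9}$ and $D\approx d^{1.8}$. The true maximum error exceeds $1/4$. Under LWE(0.9), efficient adversaries find only $O(d^{-0.4}\sqrt{\log d})$.

#### 2.3.2 Lower Bound

**Proposition 3.** *Let $k$ be Gaussian, let $0<\theta\le1$, and suppose SIVP($\theta$) is easy. Then some efficient adversary, which outputs two points, satisfies for all large $B$*

$$
\mathbb E\|f\|_Y\ge c_0\min\left\{1,\ \sqrt{\frac dD}+\frac{B^{1/(1+\theta)}}{D}\right\},
$$

*where $c_0>0$ is an absolute constant. For $\theta=1$ this holds unconditionally.*

The first term comes from one gradient-like step at the scale of the bandwidth. The second comes from lattice reduction, which aligns the phases of about $B^{1/(1+\theta)}$ frequencies. Appendix A.2 has the proof.

Thus $D\le d+\sqrt B$ features always admit a findable error of constant size. If LWE($\theta$) holds for every $\theta<1$, Proposition 2 matches this threshold up to $B^{o(1)}$. When $\log_2\ell\le d^\theta$ and $D\ge d$, the two propositions determine the findable error itself to within $O(\sqrt{\log d})$.

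The case $d=1$ has a classical reading. Suppose an integer $j\ge1$ puts each of the $m$ numbers $j\omega_i/2\pi$ within $1/16$ of an integer. Then $\tilde z$ has error above $0.3$ at $(j/2,-j/2)$. Dirichlet's theorem provides such a $j\le16^m$, and LLL finds one below $2^{O(m^2)}$. Under the same assumptions, Proposition 2 shows that no efficient algorithm reaches $2^{m^{2-\gamma}}$ for a fixed $\gamma\in(0,1)$. The exponent 2 is therefore optimal even on random inputs.

#### 2.3.3 The Exact Exponent

For quantum circuits, the two bounds combine into a statement with no hardness assumption. Let $\theta^*\in[0,1]$ be the infimum of those $\theta>0$ for which SIVP($\theta$) is easy for quantum circuits.

**Proposition 4.** *Fix $d$, let $k$ be Gaussian, and let $\ell$ run over the powers of two. Call $\gamma>0$ breakable if, with $D=2\lceil B^\gamma\rceil$, some efficient quantum adversary has $\liminf\mathbb E\|f\|_Y>0$. Then*

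$$\sup\{\gamma:\gamma\text{ is breakable}\}=\frac1{1+\theta^*}.$$

See Appendix A.3 for the proof. Breaking $(\log\ell)^{0.51}$ features on an interval would give a quantum algorithm that approximates SIVP within $2^{n^{1-\Omega(1)}}$ on every lattice. Conversely, any such algorithm breaks some exponent above $1/2$.

### 2.4 A DOMAIN OF SMALL DIAMETER

On balls, Proposition 2 improves the order of the uniform bound only when $\ell$ is superpolynomial in $d$. With categorical coordinates, a large gap appears already at diameter $O(\sqrt{d\log d})$.

**Proposition 5.** *Fix $\gamma\in(0,1)$ and put $n=\lceil d^\gamma\rceil$. Let $R$ be the least power of two that is at least $\sqrt{\log d}$, and let*

$$\mathcal X=[-1,1]^n\times\{0,2\pi R\}^{d-n}.$$

*Let $k$ be Gaussian, $D\le d/4$, and $d$ large. Then $\|f\|_\infty>1/4$ for every draw. If LWE($\theta$) holds for some $\theta>0$, every adversary of size $\mathrm{poly}(d)$ has*

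$$\|f\|_Y=O\big(\sqrt{d^\gamma\log d/D}\big)$$

*with probability $1-O(d^{-17})$.*

Here the adversary specifies each categorical coordinate by a bit. The proof is in Appendix B.

## 3 DOWNSTREAM ERROR

The bounds of Sutherland and Schneider (2015, Sections 3.1 and 3.3) for ridge regression and maximum mean discrepancy evaluate the error only at pairs of data points. They therefore hold with $\|f\|_Y$ in place of $\|f\|_\infty$ whenever $Y$ contains those points.

For kernel ridge regression, suppose the labels are centered with root mean square $\sigma_y$, and the ridge is $\lambda_0$ times the sample size. If $Y$ contains the training inputs and the test point $x$, the approximate and exact predictions satisfy

$$|\hat h(x)-h(x)|\le\frac{\lambda_0+1}{\lambda_0^2}\,\sigma_y\,\|f\|_Y.$$

Likewise, the squared maximum mean discrepancy between two samples in $Y$ changes by at most $4\|f\|_Y$.

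Under the hypotheses of Proposition 2, condition (2) makes $\|f\|_Y\le\varepsilon$ in both bounds with high probability. This remains true when an efficient adversary chooses the entire training set and all test points after inspecting the features.

## 4 DISCUSSION

The $d\log\ell$ in the uniform bounds for random Fourier features cannot be improved if all inputs count. If only efficiently computable inputs count, it can be lowered to about $d+\sqrt{d\log\ell}$ under LWE, and no further.

Our results are asymptotic, and two gaps remain. The first is the factor $\sqrt{\log d}$ between the bounds at moderate diameters. The second concerns $\log\ell\gg d$. There we locate the threshold, but beyond it the lattice term is known only to lie between $\sqrt B/D$ and roughly its square root.

## A PROOFS FOR FINDABLE ERROR (SECTION 2.3)

We write $\{t\}=t-\lfloor t\rfloor$, applied coordinatewise. *Negligible* means smaller than every inverse polynomial.

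### A.1 PROOF OF PROPOSITION 2

Let $P$ be $(R,\eta)$-regular, and let $q=2^{\lceil n^\theta\rceil}$. We choose $n$, $R$, and $\eta$ at the end. Put

$$
L=\Big\lceil\frac{\log\ell}{\log q}\Big\rceil,\quad N=dL,\quad M=2d+2N+n,\quad K=(Rn)^2,\quad
\tau=\sqrt{\frac{M\log(40MKm)}{m}}.
$$

Note that $\tau>1/m$.

#### A.1.1 Regular Kernels

We first verify the examples from Section 2.1. Let $\omega\sim\mathcal N(0,S^2I)$. Averaging a one-dimensional density $p$ over cells of length $1/R$ changes it in $L_1$ by at most $R^{-1}\int|p'|$, which here is at most $1/(RS)$. So $\omega$ is within total variation $d/(RS)$ of $(\lfloor R\omega\rfloor+U)/R$. Clipping $\lfloor R\omega\rfloor$ to $[-R^2,R^2]^d$ costs at most $\Pr(\|\omega\|_\infty>R)\le dS/R$.

If the scale $S$ is random, the total cost is at most

$$\mathbb E\min\{1,\ d(S+S^{-1})/R\}\le(d/R)^t\,\mathbb E(S+S^{-1})^t\qquad(0<t\le1).$$

The Gaussian, rational quadratic, and Matérn kernels have $S^2$ constant, gamma, and inverse gamma respectively. In each case the last moment is finite for small $t$, so the kernel is regular.

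#### A.1.2 Short Secrets

Let $\bar\chi$ be $\chi$ clipped to $[-n^2,n^2]$. The two laws differ by at most $2e^{-n^2/2}$ in total variation. A *batch* consists of the vectors

$$a_i=Au_i+e_i\bmod q\ \in\{0,\dots,q-1\}^N,\qquad i=1,\dots,2m,$$

where $A\in\mathbb Z_q^{N\times n}$ is uniform, $u_i\sim\bar\chi^n$, and $e_i\sim\bar\chi^N$, all independently.

Suppose $m$ and $N$ are polynomial in $n$. A circuit that tells a batch from uniform with advantage $\mu$ then gives an LWE distinguisher with advantage $\mu/(2m)$, up to a negligible term. We recall the standard argument (Applebaum et al., 2009).

Replace the $a_i$ by uniform vectors one at a time. Given $A$, all the other vectors can be generated, so some step distinguishes $(A,Au+e)$ from uniform with advantage $\mu/(2m)$.

To produce such a pair, take an LWE instance with $2n+N$ rows. With probability at least $1-2^{-n}$, the first $2n$ rows contain a square block $G_1$ that is invertible modulo 2, hence modulo $q$. Let $G_2$ be the last $N$ rows. Let $y_1,y_2$ be the corresponding right-hand sides, and $e^{(1)},e^{(2)}$ their errors. Then $A=-G_2G_1^{-1}$ is uniform, and

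$$y_2+Ay_1=Ae^{(1)}+e^{(2)}\pmod q.$$

The same transformation sends a uniform instance to a uniform pair.

#### A.1.3 Folding the Domain

Index the coordinates of $a\in\{0,\dots,q-1\}^N$ by pairs $(j,l)$ with $j\le d$ and $l\le L$. Independently draw $W$ as in the definition of regularity, and $V$ uniform on $[0,1)^d$. Define a frequency $\omega$ by its coordinates

$$
\omega^{(j)}=\frac1R\Big(W_j+\sum_{l=1}^La_{jl}\,q^{-l}+V_j\,q^{-L}\Big).\tag{3}
$$

If $a$ is uniform, the terms after $W_j$ sum to a uniform variable on $[0,1)$, independently over $j$. The law of $\omega$ is then within total variation $\eta$ of $P$.

Suppose instead that $a\equiv Au+e\pmod q$ belongs to a batch. Regard $A$ as an integer matrix and set

$$\xi=(W,\ V,\ a/q,\ e,\ u)\in[-K,K]^M.$$

**Claim.** *For each $v\in\mathbb R^d$ with $\|v\|\le\ell$, there is an $\alpha(v)\in[-1,1]^M$, depending on $A$ but not on $\xi$, such that*

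$$\omega^{\mathsf T}v\equiv2\pi\,\xi^{\mathsf T}\alpha(v)\pmod{2\pi}.\tag{4}$$

*Proof.* Put $t=v/(2\pi R)$. Split $t_jq^{1-l}=g_{jl}+\rho_{jl}$ with $g_{jl}\in\mathbb Z$ and $\rho_{jl}\in[0,1)$. By (3),

$$
\frac{\omega^{\mathsf T}v}{2\pi}=W^{\mathsf T}t+V^{\mathsf T}(q^{-L}t)+(a/q)^{\mathsf T}\rho+\frac{a^{\mathsf T}g}{q}.
$$

Since $g$ is an integer vector and $a\equiv Au+e\pmod q$,

$$\frac{a^{\mathsf T}g}q\equiv e^{\mathsf T}\frac gq+u^{\mathsf T}\frac{A^{\mathsf T}g}q\pmod1.$$

The vectors $W$, $e$, and $u$ are integral, so their coefficients may be reduced modulo 1. Hence (4) holds with

$$\alpha(v)=\big(\{t\},\ q^{-L}t,\ \rho,\ \{g/q\},\ \{A^{\mathsf T}g/q\}\big).$$

This lies in the cube because $q^L\ge\ell$. ∎

#### A.1.4 A Net on the Cube

Form $2m$ frequencies from $a_1,\dots,a_{2m}$ by (3), using independent $W_i$ and $V_i$, and draw independent phases $b_i$. Let $s$ be the reconstruction (1) from the first $m$ frequencies and $s'$ the one from the last $m$. We show that, for a batch,

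$$
\Pr\Big(\sup_{x,y\in\mathcal X}|s(x,y)-s'(x,y)|>8\tau\Big)\le4e^{-M}.\tag{5}
$$

Condition on $A$, so that the pairs $(\xi_i,b_i)$ are independent and identically distributed. For $\zeta\in\{0,2\}$, define

$$
F_\zeta(\alpha)=\frac1m\sum_{i=1}^m\Big[\cos(2\pi\xi_i^{\mathsf T}\alpha+\zeta b_i)-\cos(2\pi\xi_{m+i}^{\mathsf T}\alpha+\zeta b_{m+i})\Big].
$$

Since $\|x\pm y\|\le\ell$, equation (4) gives

$$s(x,y)-s'(x,y)=F_0(\alpha(x-y))+\iota F_2(\alpha(x+y)).$$

Each $F_\zeta$ is $4\pi MK$-Lipschitz in the maximum norm. Divide each axis of $[-1,1]^M$ into $13MKm$ equal intervals. On each resulting cell, $F_\zeta$ is within $1/m$ of its value at the center.

At a fixed center, $F_\zeta$ averages $m$ independent centered terms in $[-2,2]$. Hoeffding's inequality gives

$$\Pr(|F_\zeta|>\sqrt8\,\tau)\le2e^{-m\tau^2}=2(40MKm)^{-M}.$$

A union bound over the centers shows that $\sup|F_\zeta|\le\sqrt8\,\tau+1/m<3.9\tau$, except with probability $2(13/40)^M\le2e^{-M}$. Applying this to both values of $\zeta$ proves (5).

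#### A.1.5 The Distinguisher

Suppose an adversary of size $T$ attains $\|f\|_Y\ge12\tau$ with probability $p$ on honest features. Given $a_1,\dots,a_{2m}$, proceed as follows.

1. Construct $s$ and $s'$ as above.
2. Run the adversary on the frequencies and phases of $s$ alone, obtaining $Y$.
3. Estimate $\|s-s'\|_Y$ well enough to accept whenever it is at least $9\tau$ and reject whenever it is at most $8\tau$.

Since $\tau>1/m$, the last step needs only polynomially many digits and operations.

On a batch, the test accepts with probability at most $4e^{-M}$, by (5).

On uniform input, we may replace all frequencies by honest ones at a cost of $2m\eta$ in total variation. Then $Y$ is independent of $s'$, and $\mathbb Es'=k$. Hoeffding's inequality over at most $T^2$ pairs gives $\|s'-k\|_Y\le3\tau$, except with probability $2T^2e^{-M}$. Outside that event, $\|f\|_Y\ge12\tau$ forces acceptance. The advantage is therefore at least

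$$p-2m\eta-6T^2e^{-M}.\tag{6}$$

The variables $W_i,V_i,b_i$ are independent of the input. By averaging, the digits of them that the test uses can be fixed in the circuit without lowering its advantage.

#### A.1.6 Choosing the Parameters

Take $n=\lceil B^{1/(1+\theta)}\rceil$. Then $N\le d+B/n^\theta\le d+n$, so

$$\sqrt B\le n\le M\le4d+3n.$$

Take $\eta=B^{-2c}/4$, and let $R$ be the least power of two that is at least $(d/\eta)^\kappa$. Then $\log(40MKm)=O(\log B)$. Since $m\ge D/2$, the quantity $12\tau$ is at most the threshold in the proposition for a suitable $C$.

Suppose $p>B^{-c}$ for infinitely many $B$. Then (6) is at least $B^{-c}/2$ minus a negligible term. As $B\le n^2$, Section A.1.2 yields an LWE distinguisher of polynomial size with inverse-polynomial advantage for infinitely many $n$. This contradicts LWE($\theta$). ∎

### A.2 PROOF OF PROPOSITION 3

Our adversaries compute a vector $\Delta$ with $\|\Delta\|\le\ell$, without reading the $b_i$, and output $\pm\Delta/2$. Put

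$$\phi(\Delta)=\frac1m\sum_{i=1}^m\cos(\omega_i^{\mathsf T}\Delta)-k(\Delta).$$

By (1), $f(\Delta/2,-\Delta/2)$ is $\phi(\Delta)$ plus an independent centered term. Hence $\mathbb E\|f\|_Y\ge\mathbb E|\phi(\Delta)|$.

We describe the algorithms in exact arithmetic. Using polynomially many digits changes the expectations below by a negligible amount, which is harmless because $D\le B^c$.

#### A.2.1 A Local Step

We first show how to obtain, for an absolute constant $c_1>0$,

$$\mathbb E|\phi(\Delta)|\ge c_1\min\{1,\sqrt{d/m}\}.\tag{7}$$

For $d=1$, take $\Delta=1$. Then $\mathbb E\phi^2=\Theta(1/m)$ and $\mathbb E\phi^4=O(1/m^2)$. Hölder's inequality gives $\mathbb E|\phi|\ge(\mathbb E\phi^2)^{3/2}/(\mathbb E\phi^4)^{1/2}$, which proves (7).

For $d\ge2$, write $\omega_i=(t_i,w_i)$ with $t_i\in\mathbb R$. Define

$$
g=\frac1{\sqrt m}\sum_i\operatorname{sign}(\sin t_i)\,w_i,\qquad
v=\frac g{\max\{\|g\|,\ \|g\|^2/\sqrt m\}},\qquad
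\psi=\min\Big\{1,\frac{\|g\|}{\sqrt m}\Big\}.
$$

Then $g\sim\mathcal N(0,I_{d-1})$ is independent of the $t_i$, and $\|v\|\le1$. Given $g$ and all the $t_i$, the variable $w_i^{\mathsf T}v$ is normal with mean $\operatorname{sign}(\sin t_i)\psi$ and variance $(1-1/m)\|v\|^2\le1$.

The vectors $\Delta_\pm=(1,\pm v)$ have equal kernel values, so

$$
\mathbb E[\phi(\Delta_-)-\phi(\Delta_+)]
=\frac2m\sum_i\mathbb E\big[\sin t_i\,\sin(w_i^{\mathsf T}v)\big]
\ge2e^{-1/2}\,\mathbb E|\sin t_1|\ \mathbb E\sin\psi .
$$

We have $\sin\psi\ge\psi/2$, and $\|g\|\ge\sqrt d/2$ with probability bounded below by an absolute constant. Choosing one of $\Delta_\pm$ at random gives (7).

#### A.2.2 Aligning Phases

Let $H=B^{1/(1+\theta)}$. If $d>H/4$, then (7) already implies the proposition, because $\min\{1,\sqrt{d/m}\}\ge\min\{1,d/m\}$. Otherwise set

$$r=\min\{m,\lfloor H/4\rfloor\},\qquad\nu=d+r\le H/2.$$

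Let $\Omega$ be a rational $r\times d$ matrix whose $i$th row is within $1/(\ell m)$ of $\omega_i/2\pi$ in Euclidean norm. Consider the $\nu$-dimensional lattice

$$\Lambda=\{(j/\ell,\ \Omega j-j'):j\in\mathbb Z^d,\ j'\in\mathbb Z^r\}.$$

A nonzero vector of $\Lambda$ with norm at most $1/32$ has $j\ne0$ and $\|j\|\le\ell/32$. It also puts $\omega_i^{\mathsf T}j/2\pi$ within $1/16$ of an integer for each $i\le r$. For those $i$,

$$\cos(\omega_i^{\mathsf T}j)-k(j)\ge\cos(\pi/8)-e^{-1/2}>0.3.$$

The adversary runs the SIVP solver on $\Lambda$. It takes $\Delta=j$ if it obtains such a vector, and $\Delta=0$ otherwise. The other $m-r$ frequencies are independent of $\Delta$, and $\phi(0)=0$. Therefore

$$\mathbb E\phi(\Delta)\ge0.3\,\frac rm\,\Pr(\text{success}).\tag{8}$$

#### A.2.3 Probability of Success

The dual lattice is

$$\Lambda^*=\{(\ell(w-\Omega^{\mathsf T}v),\ v):w\in\mathbb Z^d,\ v\in\mathbb Z^r\}.$$

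Let $\beta=2^{B/\nu}/32$. For large $B$ we have $1\le\beta<\ell$. A nonzero dual vector of norm at most $\beta$ must have $v\ne0$ and $\|v\|\le\beta$. Allowing for the rounding in $\Omega$, each coordinate of $\sum_iv_i\omega_i/2\pi$ must then be within $2\beta/\ell$ of an integer.

For fixed $v\ne0$, these $d$ coordinates are independent normals with standard deviation at least $1/2\pi$. A unimodal density $p$, reduced modulo 1, is bounded by $1+\max p$, which here is below 4. There are at most $(3\beta)^r$ choices of $v$, so

$$
\Pr\big(\lambda_1(\Lambda^*)\le\beta\big)\le(3\beta)^r(16\beta/\ell)^d\le(16\beta)^\nu2^{-B}=2^{-\nu}\le\tfrac14 .
$$

**Theorem** (Banaszczyk, 1993). *Every $\nu$-dimensional lattice satisfies $\lambda_\nu(\Lambda)\,\lambda_1(\Lambda^*)\le\nu$.*

With probability at least $\frac34\cdot\frac23=\frac12$, the solver therefore returns nonzero vectors of length

$$O\big(\nu\,2^{\nu^\theta-B/\nu}\big)=O\big(H\,2^{-H^\theta}\big),$$

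where we used $B/\nu\ge2H^\theta$. This length tends to zero, so (8) is at least $0.15\,r/m$ for large $B$. Taking the better of this adversary and the one in (7) proves the proposition. ∎

### A.3 PROOF OF PROPOSITION 4

We use the following form of the worst-case hardness of LWE.

**Theorem** (Regev, 2009; Peikert et al., 2017). *Let $n^2\le q\le2^n$. There is a polynomial-time quantum reduction from approximating SIVP in dimension $n$ within a factor $q\cdot\mathrm{poly}(n)$ to distinguishing LWE samples with parameters $(n,q,\chi)$ from uniform with inverse-polynomial advantage.*

Appendices A.1 and A.2 call the adversary and the solver only as subroutines with classical inputs and outputs. Both arguments therefore apply to quantum circuits.

If SIVP($\theta$) is easy for quantum circuits and $\theta\le1$, Proposition 3 shows that $1/(1+\theta)$ is breakable. The supremum is thus at least $1/(1+\theta^*)$.

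For the converse, suppose that $0<\theta<\theta^*$ and that some $\gamma>1/(1+\theta)$ is breakable. With the parameters of Section A.1.6, $\tau\to0$. Since $\|f\|_Y\le3$, the probability $p$ in (6) stays bounded away from zero for all large $B$.

Every large $n$ occurs as $\lceil B^{1/(1+\theta)}\rceil$, because $B$ advances in steps of the fixed size $d$. We obtain LWE distinguishers for all large $n$, and hence circuits that approximate SIVP within $2^{n^\theta}\mathrm{poly}(n)$. LLL handles the finitely many remaining dimensions. So SIVP($\theta'$) is easy for quantum circuits for every $\theta'>\theta$, contradicting $\theta<\theta^*$.

Letting $\theta\uparrow\theta^*$ finishes the proof when $\theta^*>0$. When $\theta^*=0$, we use the uniform bound for fixed $d$: $\|f\|_\infty=O(\sqrt{B/D})$ in probability (Sriperumbudur and Szabó, 2015, for $\tilde z$; Sutherland and Schneider, 2015, Proposition 2, for $\breve z$). It shows that no $\gamma>1$ is breakable. ∎

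## B PROOF FOR SMALL DIAMETER (SECTION 2.4)

For large $d$, the domain contains $2^{d-n}>13^D$ points at mutual distance at least 2. The proof of Proposition 1 then gives $\|f\|_\infty>1/4$.

For the upper bound, we follow Appendix A.1 with $N=d-n$ and $M=2n$. Only the construction of frequencies in Section A.1.3 changes. Index the coordinates of $a$ by $j>n$.

For $j\le n$, draw $\omega^{(j)}$ from a standard normal clipped to $[-n^2,n^2]$. For $j>n$, put $U_j=(a_j+V_j)/q$ and $\omega^{(j)}=(W_j+U_j)/R$, where

$$\Pr(W_j=w\mid U_j)\ \propto\ \exp\big(-(w+U_j)^2/2R^2\big),\qquad w\in\mathbb Z.$$

A polynomial-size circuit can sample this law with negligible error, by truncating its tails and computing the remaining weights.

For a standard normal $Z$, this is the conditional law of $\lfloor RZ\rfloor$ given $\{RZ\}=U_j$. By Poisson summation, the density of $\{RZ\}$ differs from 1 by at most

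$$2\sum_{i\ge1}e^{-2\pi^2R^2i^2}=O(d^{-19}).$$

A uniform $a$ therefore produces a frequency within total variation $\eta=O(d^{-18})$ of $P$.

Now let $a\equiv Au+e\pmod q$ belong to a batch, and let $v=x\pm y$ with $x,y\in\mathcal X$. The last $d-n$ coordinates of $v$ equal $2\pi Rg$ for an integer vector $g$ with $\|g\|_\infty\le2$. Hence

$$
\frac{\omega^{\mathsf T}v}{2\pi}\equiv\sum_{j\le n}\omega^{(j)}\frac{v_j}{2\pi}+u^{\mathsf T}\{A^{\mathsf T}g/q\}+\frac{(e+V)^{\mathsf T}g}{q}\pmod1 .
$$

The last term has absolute value at most $2d(n^2+1)/q=o(1/m)$. Up to this term, (4) holds with

$$\xi=(\omega^{(1)},\dots,\omega^{(n)},u)\in[-K,K]^{2n}$$

and $\alpha(v)\in[-1,1]^{2n}$. The slack between $2\cdot3.9\tau$ and $8\tau$ absorbs the discrepancy. So (5) and (6) remain valid, up to the negligible sampling error.

Since $d$ is polynomial in $n$, LWE($\theta$) and (6) give

$$\Pr(\|f\|_Y\ge12\tau)\le2m\eta+d^{-\omega(1)}=O(d^{-17}).$$

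Finally, $\tau=O(\sqrt{d^\gamma\log d/D})$. ∎
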